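# A Short Proof of the Optimality Properties of the Imbens–Kalyanaraman Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Imbens and Kalyanaraman (2010) on their plug-in bandwidth for the regression discontinuity estimator. One application of Doob's inequality controls the pilot estimators and the final estimator at their data-dependent bandwidths. The theorem is false exactly as printed, and we prove it with three qualifications. Throughout, the pilot quantities must have nondegenerate limits, as in the original proof. The convergence rates use a kernel of bounded variation. The rate for equal second derivatives also uses a Hölder condition on the density, weaker than the differentiability used in the original proof. Examples show that the theorem fails if any one of the three is dropped. Mean squared error is conditional on the forcing variable, again as in the original proof.

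**Keywords:** *Bandwidth Selection, Local Linear Regression, Maximal Inequalities, Regression Discontinuity Designs*

## 1 Introduction

In a regression discontinuity design a treatment effect is estimated by the gap between two local linear fits, one on each side of a threshold. Imbens and Kalyanaraman (2010, IK from here on) proposed a widely used rule for the bandwidth of these fits. Their Theorem 4.1 says that the rule is asymptotically equivalent to the infeasible optimal bandwidth and attains the same mean squared error. It also says that the estimator converges at rate $N^{-2/5}$, or at least $N^{-12/35}$ when the second derivatives on the two sides agree.

IK's proof uses four lemmas on bias and variance, together with Theorem 3.2 of Fan and Gijbels (1996) for the pilot estimators. These results concern nonrandom bandwidths, but they are applied at bandwidths computed from the outcomes. Arai and Ichimura (2018) prove a related optimality theorem for a different rule, taking consistency of the pilots as a hypothesis. Existing results that allow random bandwidths use heavier tools. Einmahl and Mason (2005) and Dony, Einmahl and Mason (2006) use Talagrand's inequality, entropy bounds and more than two moments, and their rates carry a logarithm. Armstrong and Kolesár (2018) use a strong approximation and bounded influence functions.

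This paper makes two contributions. The first is a proof of all four parts of the theorem from one elementary lemma on local averages. It needs only two moments and allows the bandwidth to depend on the data in any way. No result on nonparametric regression is cited. The second is a correction of the hypotheses. We add nondegenerate pilots throughout, bounded variation of the kernel for the two rates, and a Hölder condition on the density for the rate $N^{-12/35}$. We show that the theorem is false without any one of these. The whole proof is in Appendix A and does not depend on the counterexamples in Appendix B.

The ingredients are classical. Treating an estimator as a process in its bandwidth goes back at least to Krieger and Pickands (1981), and reducing a kernel of bounded variation to indicators goes back to Nadaraya (1965). Armstrong and Kolesár (2018, Section 2) view the uniform-kernel estimator as a partial sum. Symmetrization is in Van der Vaart and Wellner (1996), and the least squares algebra is that of Ruppert and Wand (1994).

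## 2 Model and estimator

We observe outcomes $Y_i$ and forcing variables $X_i$, $i=1,\dots,N$, and place the threshold at zero. Let $m(x)=\mathbb E[Y_i\mid X_i=x]$ and $\sigma^2(x)=\operatorname{Var}(Y_i\mid X_i=x)$. The estimand is $\tau=\mu_+-\mu_-$, where $\mu_\pm=m(0\pm)$.

For a bandwidth $h$, let $\hat\mu_+(h)$ be the intercept of the linear fit to the units with $X_i\ge0$, with weights $K(|X_i|/h)$. Let $\hat m^{(2)}_+(h)$ be the second derivative of the unweighted quadratic fit to the units with $0\le X_i\le h$. Define $\hat\mu_-(h)$ and $\hat m^{(2)}_-(h)$ symmetrically, and put
$$\hat\tau(h)=\hat\mu_+(h)-\hat\mu_-(h).$$
When a denominator vanishes the statistic concerned may be defined arbitrarily. Under the conditions below this has probability tending to zero.

## 3 Error Criterion and Expansions

In this section we state the assumptions and the expansions on which the theorem rests.

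### 3.1 Assumptions and error criterion

The numbering follows IK.

**Assumption 3.1:** The pairs $(Y_i,X_i)$ form a random sample.

**Assumption 3.2:** $X_i$ has a density $f$ that is continuous and positive at zero.

**Assumption 3.3:** Near zero, $m$ has three continuous derivatives on each side, with finite one-sided limits $m^{(k)}_\pm$.

**Assumption 3.4:** $K$ is bounded and nonnegative and vanishes outside $[0,a]$. On $(0,a)$ it is continuous and not identically zero.

**Assumption 3.5:** As $x\to0\pm$, the law of $Y_i$ given $X_i=x$ converges weakly to that of a variable $Y_\pm$ with mean $\mu_\pm$ and finite variance $\sigma^2_\pm$, and $\sigma^2(x)\to\sigma_\pm^2$.

**Assumption 3.6:** $\Delta=m^{(2)}_+-m^{(2)}_-$ is not zero.

Here $Y_\pm$ are the potential outcomes at the threshold. Assumption 3.5 combines IK's one-sided continuity of the variance, read as convergence to the variance of $Y_\pm$, with the continuity of conditional distributions imposed in their Section 2.

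Let $\nu_j=\int_0^a u^jK(u)\,du$, and define
$$\ell(u)=\frac{\nu_2-\nu_1u}{\nu_0\nu_2-\nu_1^2},\qquad B=\int_0^a u^2K\ell,\qquad C_1=\frac{B^2}4,\qquad C_2=\int_0^a (K\ell)^2 .$$
By the Cauchy–Schwarz inequality $\nu_1^2<\nu_0\nu_2$ and $\nu_2^2<\nu_1\nu_3$, so $B\neq0$. The constants $C_1$ and $C_2$ are those of IK.

For fixed $h$ let
$$\mathrm{MSE}(h)=\mathbb E\big[(\hat\tau(h)-\tau)^2\mid X_1,\dots,X_N\big],\qquad \mathrm{AMSE}(h)=C_1\Delta^2h^4+\frac{C_2(\sigma_+^2+\sigma_-^2)}{f(0)Nh}.$$
For random $h$, $\mathrm{MSE}(h)$ means this function evaluated at $h$. This is the criterion with which IK's appendix works. The unconditional expectation is not usable, because windows can be empty and the unconditional variance can be infinite (Seifert and Gasser, 1996).

When $\Delta\ne0$ and $\sigma_\pm^2>0$, the AMSE is minimized at
$$h_{\rm opt}=C_K\left(\frac{\sigma_+^2+\sigma_-^2}{Nf(0)\Delta^2}\right)^{1/5},\qquad C_K=\left(\frac{C_2}{4C_1}\right)^{1/5}.$$

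### 3.2 Expansions at a random bandwidth

The next two conditions are used only for rates of convergence.

**Condition BV:** $K$ has bounded variation.

**Condition H($\alpha$):** $f(x)=f(0)+O(|x|^\alpha)$ as $x\to0$, where $0<\alpha\le1$.

The edge kernel that IK recommend satisfies BV, as do the uniform and Epanechnikov kernels. IK's Lemma A.1 assumes a continuously differentiable density, which implies H(1).

For positive random variables $h=h_N$, write $h\asymp b$ if $h/b$ and $b/h$ are both $O_p(1)$. Nothing is assumed about how $h$ depends on the data.

**Lemma 3.1:** (EXPANSIONS AT A RANDOM BANDWIDTH)

*Suppose Assumptions 3.1–3.5 hold, and $h\asymp b=N^{-\gamma}$ with $0<\gamma<1$. Then:*

*(i)* $\hat m^{(2)}_\pm(h)=m^{(2)}_\pm+O_p\big(b+(Nb^5)^{-1/2}\big)$.

*(ii)* $\mathrm{MSE}(h)=\mathrm{AMSE}(h)+o_p\big(b^4+(Nb)^{-1}\big)$.

*(iii) Under BV,*
$$\hat\tau(h)-\tau=\tfrac12B\Delta h^2+o_p(b^2)+O_p\big((Nb)^{-1/2}\big).$$
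*If H($\alpha$) also holds, the term $o_p(b^2)$ can be replaced by $O_p(b^{2+\alpha})$.*

## 4 The Feasible Bandwidth

In this section we recall the IK algorithm and state its properties.

### 4.1 Algorithm

**Step 1: Density and variances.** Let $S_X^2$ be the sample variance of the $X_i$, and $h_1=1.84\,S_XN^{-1/5}$. Let $N_{1,\pm}$ count the units within $h_1$ of zero on each side, and let $\hat\sigma^2_\pm$ be the sample variances of their outcomes. Put $\hat f=(N_{1,+}+N_{1,-})/(2Nh_1)$.

**Step 2: Second derivatives.** Let $\hat m^{(3)}$ be six times the cubic coefficient in the regression of $Y_i$ on $1,\mathbf 1_{X_i\ge0},X_i,X_i^2,X_i^3$. With $N_\pm$ the number of units on each side, put
$$h_{2,\pm}=3.56\left(\frac{\hat\sigma_\pm^2}{N_\pm\hat f\,(\hat m^{(3)})^2}\right)^{1/7},\qquad \hat\Delta=\hat m_+^{(2)}(h_{2,+})-\hat m_-^{(2)}(h_{2,-}).$$

**Step 3: Regularization and bandwidth.** With $N_{2,\pm}$ the number of units in the two quadratic fits, put
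$$\hat r_\pm=\frac{720\,\hat\sigma^2_\pm}{N_{2,\pm}h_{2,\pm}^4},\qquad \hat h=C_K\left(\frac{\hat\sigma_+^2+\hat\sigma_-^2}{N\hat f\,(\hat\Delta^2+\hat r_++\hat r_-)}\right)^{1/5},\qquad \hat\tau=\hat\tau(\hat h).$$

The numerical constants play no role in the proof. In particular 720 may be replaced by the 2160 of Imbens and Kalyanaraman (2012).

### 4.2 Properties of the algorithm

IK's proof takes $h_1$ and $h_{2,\pm}$ to be of orders $N^{-1/5}$ and $N^{-1/7}$, and explicitly supposes that $\hat m^{(3)}$ has a nonzero limit. We record this as a hypothesis.

**Condition P:** $\sigma_\pm^2>0$, and $S_X$ and $\hat m^{(3)}$ have finite nonzero probability limits.

**Theorem 4.1:** (PROPERTIES OF THE IK BANDWIDTH)

*Suppose Assumptions 3.1–3.5 and Condition P hold.*

*(i) Under BV and H(2/5), $\hat\tau-\tau=O_p(N^{-12/35})$. Moreover, if $\Delta=0$, then under BV and H($\alpha$), $\hat\tau-\tau=O_p(N^{-(2+\alpha)/7})$.*

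*Suppose in addition that Assumption 3.6 holds. Then:*

*(ii) Under BV, $\hat\tau-\tau=O_p(N^{-2/5})$.*

*(iii)* $(\hat h-h_{\rm opt})/h_{\rm opt}=o_p(1)$.

*(iv)* $\big(\mathrm{MSE}(\hat h)-\mathrm{MSE}(h_{\rm opt})\big)/\mathrm{MSE}(h_{\rm opt})=o_p(1)$.

IK reach the exponent $12/35$ by taking $\hat r_\pm$ to be of order $N^{-3/7}$. The correct order is $N^{-2/7}$, so $\hat h\asymp N^{-1/7}$ when $\Delta=0$, and the rate is $N^{-3/7}$ for a smooth density. These corrected orders are not new; see Imbens and Kalyanaraman (2012) and Arai and Ichimura (2018).

## 5 The Role of the Three Conditions

Conditions P, H and BV are absent from the printed statement of IK's theorem. Their presence here is not a cost of the short proof.

**Proposition 5.1:** (NO CONDITION CAN BE DROPPED)

*There are distributions and kernels satisfying Assumptions 3.1–3.5 for which, respectively:*

*(a) Assumption 3.6, BV and H(1) hold, but conclusion (iii) fails;*

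*(b) P, BV and H($\alpha$) hold, for any given $0<\alpha<1$, and $|\hat\tau-\tau|\asymp N^{-(2+\alpha)/7}$, so that the rate $N^{-12/35}$ fails if $\alpha<2/5$;*

*(c) Assumption 3.6, P and H(1) hold, but the rate in (ii) fails.*

We do not know whether the slower rate $N^{-12/35}$, taken alone, needs BV.

## 6 Conclusion

Apart from $S_X$, $N_\pm$ and $\hat m^{(3)}$, every statistic in the IK algorithm is built from averages over nested windows at the threshold. Once the units are sorted, these averages are mixtures of partial sums, and a single maximal inequality controls them for all bandwidths of a given order. The theorem then follows by going through the three steps of the algorithm.

## Appendix A: Proof of Theorem 4.1

We work to the right of zero; the left side follows by reflection. Limits of random variables are in probability. For a function $g$ vanishing outside a compact interval $[0,a]$, write
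$$A_h(g,U)=\frac1{Nh}\sum_{i=1}^N g(X_i/h)\,U_i .$$

**Lemma A.1:** (LOCAL AVERAGES)

*Suppose Assumptions 3.1 and 3.2 hold, and $h\asymp b=N^{-\gamma}$ with $0<\gamma<1$. Let $U_i$ be a fixed function of $(Y_i,X_i)$ with $\mathbb E[U_i^2\mid X_i=x]$ bounded for small $x>0$, and let $\rho(x)=\mathbb E[U_i\mid X_i=x]$. If $g$ has bounded variation, then*
$$A_h(g,U)=\int_0^a g(u)\rho(hu)f(hu)\,du+O_p\big((Nb)^{-1/2}\big).\tag{A.1}$$
*If $g$ is only Riemann integrable, then still $A_h(g,1)\to f(0)\int g$.*

**Proof:** Fix $T$. Let $I$ range over the intervals $[0,t]$ and $[0,t)$ with $t\le Tb$, and put
$$D(I)=\sum_i\big(U_i\mathbf 1_{X_i\in I}-\mathbb E[U_i\mathbf 1_{X_i\in I}]\big).$$
Replace each expectation by an independent copy, using Jensen's inequality. The differences are symmetric, so they may be multiplied by independent random signs $\zeta_i$. Hence
$$\mathbb E\sup_I|D(I)|\le2\,\mathbb E\sup_I\Big|\sum_i\zeta_iU_i\mathbf 1_{X_i\in I}\Big|\le4\big(N\,\mathbb E[U_1^2\mathbf 1_{0\le X_1\le Tb}]\big)^{1/2}=O\big((Nb)^{1/2}\big).$$
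For the second inequality, condition on the data and sort the units by $X_i$. The sums are then partial sums $S_k$ of independent centered variables, and Doob's inequality $\mathbb E\max_{k\le n}S_k^2\le4\,\mathbb ES_n^2$ applies.

By linearity we may take $g$ nonnegative and nonincreasing on $[0,a]$. If $ah\le Tb$, then $g(x/h)=\int_0^{g(0)}\mathbf 1_{g(x/h)>y}\,dy$ is a mixture of indicators of intervals $I$. So the error in (A.1) is at most $g(0)\sup_I|D(I)|/(Nh)$, simultaneously for all such $h$. Since $T$ is arbitrary and $h\asymp b$, (A.1) follows.

For the last claim, squeeze $g$ between two step functions with nearly equal integrals and apply (A.1) to each. $\square$

**Proof of Lemma 3.1:** With $u_i=X_i/h$, write
$$Y_i=\mu_++m_+^{(1)}hu_i+\tfrac12m_+^{(2)}h^2u_i^2+\eta_i .$$
The remainder $\eta_i$ does not depend on $h$, and $\mathbb E[\eta_i\mid X_i=x]=O(x^3)$. So for $g$ of bounded variation, (A.1) gives
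$$A_h(g,\eta)=O_p\big(b^3+(Nb)^{-1/2}\big).\tag{A.2}$$

Let $s_j=A_h(u^jK,1)$. Each coefficient in a $K$-weighted polynomial regression of $Y_i$ on $u_i$ has the form $A_h(w,Y)$. Here $w$ is $K$ times a polynomial whose coefficients form a row of $[s_{j+k}]^{-1}$. Since $K$ is Riemann integrable, $[s_{j+k}]$ tends to the positive definite matrix $f(0)[\nu_{j+k}]$. The coefficients of that polynomial therefore converge, and under BV the bound (A.2) holds with $g=w$.

For (i), take the uniform kernel. A quadratic fit reproduces quadratics, so its coefficient on $u_i^2$ is
$$\tfrac12h^2\hat m_+^{(2)}(h)=\tfrac12h^2m_+^{(2)}+A_h(w,\eta).$$
Divide by $h^2/2$ and use (A.2).

A linear fit reproduces linear functions, so its intercept satisfies
$$\hat\mu_+(h)-\mu_+=\tfrac12m_+^{(2)}h^2B_++A_h(w,\eta),\tag{A.3}$$
where
$$w(u)=K(u)\frac{s_2-s_1u}{s_0s_2-s_1^2}\to\frac{K(u)\ell(u)}{f(0)}\ \text{ uniformly},\qquad B_+=A_h(u^2w,1)=\frac{s_2^2-s_1s_3}{s_0s_2-s_1^2}\to B.$$
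Under BV and H($\alpha$), (A.1) gives $s_j=f(0)\nu_j+O_p(b^\alpha+(Nb)^{-1/2})$, so $B_+-B$ obeys the same bound. Subtracting the left-hand analogue of (A.3) and using (A.2) proves (iii).

For (ii), identity (A.3) shows that at each fixed $h$ the conditional bias and variance of $\hat\mu_+(h)$ are
$$\tfrac12m_+^{(2)}h^2B_++A_h\big(w,\mathbb E[\eta\mid X]\big)\qquad\text{and}\qquad\frac{A_h\big(w^2,\sigma^2(X)\big)}{Nh}.$$
Evaluate these expressions at the random $h$. Uniformly on the window, $\mathbb E[\eta_i\mid X_i]=O_p(b^3)$ and $\sigma^2(X_i)\to\sigma_+^2$. By the last claim of Lemma A.1, $A_h(|w|,1)=O_p(1)$ and $A_h(w^2,1)\to C_2/f(0)$. So the bias is $\frac12m_+^{(2)}h^2B+o_p(b^2)$, and the variance is $(C_2\sigma_+^2/f(0)+o_p(1))/(Nh)$. At fixed $h$ the two sides are conditionally independent, so the biases subtract and the variances add. $\square$

**Proof of Theorem 4.1:** We follow the steps of the algorithm.

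*Step 1.* By Condition P, $h_1\asymp b=N^{-1/5}$. Apply Lemma A.1 with $g=\mathbf 1_{[0,1]}$. It gives $\hat f\to f(0)$. It also shows that the window means of $Y_i$ and $\min(Y_i^2,L)$ tend to $\mu_+$ and $\mathbb E\min(Y_+^2,L)$, for each $L$.

By Assumption 3.5, the excess $R_i=(Y_i^2-L)^+$ has conditional mean tending to $e_L=\mathbb E(Y_+^2-L)^+$. For some fixed $T$ we have $b/T\le h_1\le Tb$ with probability tending to one. On that event $A_{h_1}(g,R)\le T^2A_{Tb}(g,R)$, and the expectation of the right side tends to $T^2f(0)e_L$. Since $e_L\to0$ as $L\to\infty$, Markov's inequality shows that the window mean of $Y_i^2$ tends to $\mathbb EY_+^2$. Thus $\hat\sigma^2_\pm\to\sigma^2_\pm$.

*Step 2.* By Step 1 and Condition P, $h_{2,\pm}\asymp N^{-1/7}$. Lemma 3.1(i) gives $\hat\Delta=\Delta+O_p(N^{-1/7})$.

*Step 3.* Lemma A.1 gives $N_{2,\pm}\asymp N^{6/7}$, so $\hat r_\pm\asymp N^{-2/7}$.

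If $\Delta\ne0$, then $\hat\Delta^2+\hat r_++\hat r_-\to\Delta^2$, which proves (iii). Hence $\hat h\asymp N^{-1/5}$, and Lemma 3.1(iii) gives (ii) and with it (i). Also $\mathrm{AMSE}(\hat h)/\mathrm{AMSE}(h_{\rm opt})\to1$, with both terms of order $N^{-4/5}$. Lemma 3.1(ii), at $\hat h$ and at $h_{\rm opt}$, now gives (iv).

If $\Delta=0$, then $\hat\Delta^2+\hat r_++\hat r_-\asymp N^{-2/7}$, so $\hat h\asymp N^{-1/7}$. Lemma 3.1(iii) gives $\hat\tau-\tau=O_p(N^{-(2+\alpha)/7}+N^{-3/7})$. This proves (i), since $(2+2/5)/7=12/35$. $\square$

## Appendix B: Proof of Proposition 5.1

**Proof of (a):** Let $X_i$ be uniform on $[-1,1]$, with independent standard normal errors and the edge kernel. Let $m=0$ on the left, and on the right let
$$m(x)=70x^4-140x^3+90x^2-20x+1.$$
Then $\Delta=180$. This Legendre polynomial is orthogonal on $[0,1]$ to all cubics, so $\sqrt N\,\hat m^{(3)}$ has a centered normal limit. Step 1 above is unaffected. Hence both $h_{2,\pm}$ exceed one with probability bounded away from zero.

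On that event the quadratic fits use all the data, and their population coefficients vanish. So $\hat\Delta^2+\hat r_++\hat r_-=O_p(1/N)$ there, and $\hat h$ does not even tend to zero. $\square$

**Proof of (b):** Let $f(x)=\frac12+\frac14\operatorname{sgn}(x)|x|^\alpha$ on $[-1,1]$ and $m(x)=x^2+x^3$, with independent standard normal errors and $K=\mathbf 1_{[0,1]}$. Condition P holds and $\Delta=0$, so $\hat h\asymp N^{-1/7}$.

The polynomial $q(u)=u^2-u+\frac16$ satisfies
$$\int_0^1u^sq(u)\,du=\frac{s(s-1)}{6(s+1)(s+2)(s+3)}.$$
It is therefore orthogonal to linear functions, and $c_\alpha=\int_0^1(4-6u)q(u)u^\alpha\,du<0$. The weight $w$ in (A.3) is linear on $[0,1]$, reproduces linear functions, and tends to $2(4-6u)$. By (A.1),
$$B_++\tfrac16=A_{\hat h}(wq,1)=\tfrac12c_\alpha\hat h^\alpha(1+o_p(1)).$$
On the left the sign is reversed. So (A.2) and (A.3) give $\hat\tau-\tau=c_\alpha\hat h^{2+\alpha}(1+o_p(1))$. $\square$

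**Proof of (c):** The idea is that rare large errors leave a record in $\hat\sigma_+^2$, and hence in $\hat h$. An oscillating kernel can then align its weights with their signs. We use Kronecker's theorem (Hardy and Wright, 1979, Theorem 444): if $t_1,\dots,t_k$ are linearly independent over $\mathbb Q$, then for every $\Lambda$ the vectors $\lambda(t_1,\dots,t_k)$, $\lambda>\Lambda$, are dense modulo $2\pi$.

*Setting.* Let $X$ be uniform on $[-1,1]$. Fix $m(x)=x^3+\epsilon x^2\mathbf 1_{x\ge0}$, with $\epsilon>0$ so small that $\hat m^{(3)}$ has a nonzero limit. Start from standard normal errors and $K_0(u)=(1-u)^2$ on $[0,1]$, for which $\ell(u)=8-20u$.

All kernels will stay in a small uniform neighborhood of $K_0$. We choose it so that $K>0$ and $\ell\ge1$ on $[0,\frac14]$, and $N^{1/5}h_{\rm opt}$ is bounded above and away from zero. Fix a compact interval $J\subset(0,\frac14)$ so near zero that $2h_{\rm opt}J\subset[0,h_1]$ with probability tending to one.

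*Claim.* Let $K$ be $K_0$ plus a smooth function supported in $J$. Let $Y$ have regression function $m$ and satisfy the assumptions, with bounded conditional variance and $\sigma_\pm^2=1$. For every small $\delta>0$ there exist:

- a kernel $\tilde K$ of the same form, with $\sup|\tilde K-K|\le\delta$;
- a variable $\xi$ with finitely many values, independent of $Y$ given $X$, whose conditional probabilities are continuous in $X$, and which vanishes for $X$ near zero;
- an arbitrarily large sample size $N$.

They satisfy $\mathbb E[\xi\mid X]=0$, $\mathbb E[\xi^2\mid X]\le\delta$ and $\Pr(\xi\ne0\mid X)\le\delta$. With kernel $\tilde K$ and outcomes $Y_i+\xi_i$,
$$\Pr\big(\text{no denominator vanishes and }N^{2/5}|\hat\tau-\tau|>1/\delta\big)>\tfrac12.\tag{B.1}$$

*The claim suffices.* For a fixed sample, the event in (B.1) is an open condition on the continuous kernel, in the uniform norm. By Fatou's lemma, (B.1) at a fixed $N$ survives small uniform changes in the kernel, together with small total variation changes in the law. Apply the claim repeatedly, with $N_k\to\infty$ and with summable $\delta_k$ decreasing so fast that each instance of (B.1) survives all later changes.

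The kernels converge uniformly to a continuous kernel. The conditional variances, and the conditional error laws in total variation, converge uniformly in $x$, so they remain continuous. The limit satisfies Assumptions 3.1–3.6, P and H(1), but $N^{2/5}(\hat\tau-\tau)$ is not $O_p(1)$.

*Construction of $\tilde K$.* Let $M$ be large and $\theta=M^{-4/5}$. Split $J$ into equal cells $J_1,\dots,J_M$. For each type $\iota=(j,\pm)$ choose $v_\iota\in[\theta,2\theta]$, and let the $\Pi_\iota$ be independent Poisson variables with means $\theta/v_\iota$. Put $\kappa=\operatorname{plim}N^{4/5}/(2N_{1,+})$. For a vector $p$ of counts define
$$d_j(p)=v_{j+}p_{j+}-v_{j-}p_{j-},\qquad t(p)=\frac15\log\frac{1+\kappa\sum_\iota v_\iota^2p_\iota}{1+\kappa\theta\sum_\iota v_\iota}.$$
The $d_j(\Pi)$ are independent and centered, with $\mathbb E|d_j|$ of order $\theta$ and variance $O(\theta^2)$. As $M\to\infty$, Chebyshev's inequality gives
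$$\sum_j|d_j(\Pi)|\asymp M^{1/5},\qquad t(\Pi)=O_p(\theta^2\sqrt M)=o_p(1/M).\tag{B.2}$$

For almost every $v$, the numbers $t(p)$ are linearly independent over $\mathbb Q$. Indeed, an integer relation holding on a set of positive measure holds identically, by analyticity. Unique factorization in $\mathbb R[v]$ excludes a nontrivial one, because the denominator and the numerators with $p\ne0$ are pairwise nonproportional irreducible polynomials. Fix such a $v$, and a finite set $F$ with $\Pr(\Pi\in F)>1-1/M$.

By Kronecker's theorem choose $\lambda_j$ so that, for all $p\in F$ and modulo $2\pi$, the number $\lambda_jt(p)$ is within $\pi/12$ of $0$ if $d_j(p)\ge0$, and of $\pi$ otherwise. Take $\lambda_j$ so large that the part of the middle fifth of $J_j$ where $\cos(\lambda_j\log z)>\frac12$ supports a continuous probability density $q_j=O(M)$. Set
$$\tilde K(u)=K(u)+\delta\sum_j\chi_j(u)\cos(\lambda_j\log u),$$
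where $\chi_j$ is smooth, takes values in $[0,1]$, is supported in $J_j$, and equals one on its middle three fifths. Since $\cos(5\pi/12)>\frac14$, (B.2) shows that with probability tending to one as $M\to\infty$,
$$d_j(\Pi)\,(\tilde K-K)(ze^{-t(\Pi)})\ge\tfrac\delta4|d_j(\Pi)|\quad\text{for all $j$ and all $z$ with }q_j(z)>0.\tag{B.3}$$

*Construction of $\xi$.* From now on $h_{\rm opt}$ and $\ell$ refer to $\tilde K$. Let
$$b=\beta N^{-1/5}=h_{\rm opt}\Big(1+\kappa\theta\sum_\iota v_\iota\Big)^{1/5}.$$
Given $X=x$, let $\xi=\pm v_{j\pm}N^{2/5}$ with probability $2\theta q_j(x/b)/(v_{j\pm}Nb)$, and let $\xi=0$ otherwise. Then $\mathbb E[\xi\mid X]=0$ and $\mathbb E[\xi^2\mid X]=O(M\theta^2)=O(M^{-3/5})$. So $\xi$ has the stated properties once $M$, and then $N$, is large.

*The limit $N\to\infty$.* Fix $M$, and call a unit with $\xi_i\ne0$ an outlier. The counts of outliers of each type converge in law to $\Pi$, and we denote them by the same letter. Given the counts, the positions $z_i=X_i/b$ are independent with densities $q_j$.

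The outliers change $\hat m^{(3)}$ by $O_p(N^{-3/5})$, and they make
$$\hat\sigma_+^2+\hat\sigma_-^2=2\Big(1+\kappa\sum_\iota v_\iota^2\Pi_\iota\Big)+o_p(1).$$
Hence $h_{2,\pm}\asymp N^{-1/7}$ still holds, and the outliers contribute $O_p(N^{2/5}/(Nh_{2,+}^3))=o_p(1)$ to $\hat\Delta$. By Lemma 3.1(i), $\hat\Delta\to\Delta$. Thus $\hat h/\bar h\to1$, where $\bar h=be^{t}$ and $t=t(\Pi)$.

By linearity of the fit, $N^{2/5}(\hat\tau-\tau)=W(\hat h)+Z$. Here $W(h)$ is the scaled error of the fit to the $Y_i$, and
$$Z=\frac2{\beta e^{t}}\sum_{\text{outliers}}\pm v_{j\pm}\,(\tilde K\ell)(z_ie^{-t})+o_p(1).\tag{B.4}$$

For $g=\tilde K$ or $u\tilde K$ we have $h\,\partial_hA_h(g,\eta)=-A_h((ug)',\eta)$. By the uniform bound in the proof of Lemma A.1, this is $O_p(N^{-2/5})$ uniformly between $\hat h$ and $\bar h$. So (A.3) gives $W(\hat h)=W(\bar h)+o_p(1)$. Given all the $X_i$ and $\xi_i$, the second moment of $W(\bar h)$ is $N^{4/5}\mathrm{MSE}(\bar h)$, computed for the outcomes $Y_i$. By Lemma 3.1(ii), on the event $|t|\le1$ this is at most $C+o_p(1)$, with $C$ independent of $M$.

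*The limit $M\to\infty$.* The sum in (B.4) has $O_p(M)$ terms of size $O(\theta)$, independent given $\Pi$. It is therefore within $O_p(\theta\sqrt M)=o_p(1)$ of its conditional mean,
$$\sum_jd_j(\Pi)\int q_j(z)\,(\tilde K\ell)(ze^{-t})\,dz.$$
Split $\tilde K=K+(\tilde K-K)$. In the part with $K$, replacing $t$ by zero costs $O(|t|\sum_j|d_j|)=o_p(1)$, because $K$ is a fixed Lipschitz function. What remains of that part is centered, with variance $O(M\theta^2)\to0$.

By (B.3) and $\ell\ge1$, the part with $\tilde K-K$ is at least $\frac\delta4\sum_j|d_j(\Pi)|$ with probability tending to one. This diverges by (B.2), while the bound on $W$ does not depend on $M$. Choosing $M$ large and then $N$ large gives (B.1). $\square$
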